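# The Order of Convergence of Nonstationary Rational Iteration Schemes

Claude

*Autonomous unpublished manuscript*

Iteration schemes are examined in which each step is chosen from finitely many rational maps. The maps are regular at a common fixed point and may contain parameters that range over a compact set with nonempty interior. If such a scheme is superlinear, then its worst order of convergence is shown to equal the infimum of the orders of its periodic choices. A converse Liapunov theorem for the order is then derived.

## INTRODUCTION

Many iteration algorithms leave some freedom at each step: which formula to apply, which component to update, or which value to give to a parameter. Argyros and Szidarovszky [1] treated such algorithms as nonstationary processes defined by point-to-set maps. They estimated the speed of convergence by majorizing recursions and Liapunov functions, and they showed by examples that time dependence can destroy conclusions which hold for stationary processes. This raises the question of the exact speed that a point-to-set algorithm guarantees. In particular, can an irregular sequence of choices be essentially slower than every periodic one?

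For linear convergence the answer is given by the theorem of Berger and Wang [2]: the worst growth rate of products from a bounded set of matrices is the supremum of the rates of the periodic products. For a superlinear algorithm all these rates are zero, and the speed is measured by the order of convergence. The order depends on cancellations among Taylor coefficients of arbitrarily high degree.

We prove the corresponding theorem for orders. Consider finitely many rational maps in any number of variables, regular at a common fixed point. They may depend rationally on parameters from a compact set with nonempty interior, and their succession may be restricted by a finite graph. Assume that all sufficiently long admissible compositions have zero derivative at the fixed point. Then the following four numbers are equal:

(i) the infimum of the orders of all iteration sequences starting near the fixed point;

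(ii) the same infimum taken over periodic choices only;

(iii) the exponential growth rate of the lowest Taylor degree occurring in the $k$-step compositions;

(iv) the supremum of the orders of the Liapunov functions of the scheme.

The difficult assertion is that (ii) does not exceed (iii). The equality of (i) and (ii) fails for piecewise polynomial maps with any prescribed finite number of continuous derivatives.

The paper has two parts. Section 1 introduces the model and constructs periodic choices whose Jacobian, taken along a suitable invariant variety, vanishes to a low order. In Section 2 this algebraic property is converted into a lower bound for the errors. The main result is Theorem 2.1, and it is followed by applications to Liapunov functions and to $l$-step methods.

## 1

### 1.1. *Algorithmic Models*

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The state is a vector $x=(x^{(1)},\dots,x^{(n)})$, and the solution is placed at the origin. Let $\Gamma$ be a directed graph on $\{1,\dots,m\}$ in which every vertex has a successor. To each vertex $a$ belongs an iteration function $f_a(x,\theta)$ with values in $\mathbb K^n$, where $\theta\in\Theta$. Assume that

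(A$_1$) $f_a=P_a/Q_a$, where $Q_a$ and the components of $P_a$ are polynomials in $(x,\theta)$ over $\mathbb K$, and $P_a(0,\theta)=0$, $Q_a(0,\theta)\ne0$ for all $\theta\in\Theta$;

(A$_2$) $\Theta\subset\mathbb K^d$ is compact and has nonempty interior. The case $d=0$, without parameters, is allowed.

DEFINITION 1.1. A *selection* is a sequence $(a_k,\theta_k)_{k\ge0}$ such that $\{a_k\}$ is a path in $\Gamma$ and $\theta_k\in\Theta$. It generates the *iteration sequences*

$$x_{k+1}=f_{a_k}(x_k,\theta_k)\qquad(k\ge0).\tag{1.1}$$

A selection is *periodic* if $(a_{k+N},\theta_{k+N})=(a_k,\theta_k)$ for some $N\ge 1$ and all $k$.

If all transitions are allowed, then (1.1) is the point-to-set model $x_{k+1}\in\{f_a(x_k,\theta):1\le a\le m,\ \theta\in\Theta\}$. A periodic selection, observed once in each period, is a stationary process.

DEFINITION 1.2. The *order* of a sequence $x_k\to0$ is

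$$O\{x_k\}=\liminf_{k\to\infty}\,(-\log\|x_k\|)^{1/k}.$$

This is the $R$-order of Ortega and Rheinboldt [11]. It is infinite if the sequence reaches the origin and stays there.

For a function or map which is regular at $0$, let $\operatorname{ord}$ denote the lowest degree in its Taylor series, with $\operatorname{ord}0=\infty$. Let $c_k$ be the minimum of $\operatorname{ord}(x_0\mapsto x_k)$ over all selections. Then $c_{k+l}\ge c_kc_l$, so the following limit exists.

DEFINITION 1.3. The *Taylor order* of the model is

$$\lambda=\lim_{k\to\infty}c_k^{1/k}=\sup_{k\ge1} c_k^{1/k}.$$

Let $D$ bound the degrees in $x$ of all $P_a$ and $Q_a$. Using homogeneous coordinates, every $k$-step composition can be written with numerators and a common denominator of degree at most $D^k$, the denominator being nonzero at $0$. Hence either $\lambda\le D$, or $c_k=\infty$ for some $k$.

The model is called *superlinear* if

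(A$_3$) $c_k\ge2$ for some $k$.

Conditions (A$_1$)–(A$_3$) are assumed from now on. Complex initial points will be used even when $\mathbb K=\mathbb R$.

THEOREM 1.1. *There is an open ball $U\subset\mathbb C^n$ about $0$ such that all iteration sequences with $x_0\in U$ are defined and satisfy $\|x_k\|\le1/2$. For each $1<p<\lambda$ there is a $k(p)$ such that all of them satisfy*

$$\|x_k\|\le\exp(-p^k)\qquad(k\ge k(p)).$$

*In particular, $O\{x_k\}\ge\lambda$.*

*Proof.* Since $\Theta$ is compact, $\|f_a(x,\theta)\|\le C\|x\|$ on a fixed ball. For each $N$, the $N$-step compositions are therefore holomorphic and uniformly bounded on a common ball. The Schwarz lemma gives

$$\|x_{k+N}\|\le C_N\|x_k\|^{c_N}\tag{1.2}$$

whenever $x_k$ is small enough. If $c_N=\infty$, this means $x_{k+N}=0$.

Taking $c_N\ge2$, we obtain a ball $U$ from which all sequences stay as small as required and converge to $0$ uniformly. Now let $p<p_1<\lambda$, and choose $N$ with $c_N>p_1^N$. Then $\|x_{k+N}\|\le\|x_k\|^{p_1^N}$ for all large $k$, uniformly in the sequence. Hence $-\log\|x_k\|\ge cp_1^k$ with a fixed $c>0$, and the assertion follows. ∎

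The order of the model cannot be found by examining its branches separately.

EXAMPLE 1.1. Let $f_1(x,y)=(y^2,0)$ and $f_2(x,y)=(0,x^2)$, with all transitions allowed. Each map alone reaches the solution in two steps. Their alternation has order $2$, and $\lambda=2$.

### 1.2. *The Slowest Selections*

In the rest of Section 1 we assume that $\lambda<\infty$. Initial points will be replaced by valuations, which record the orders of vanishing of all functions at once. Favre and Jonsson [5] used valuations in this way for a single map in two variables.

Let $F_0\subset\mathbb K$ be the field generated by the coefficients in (A$_1$). Let $t_s$ $(s\in\mathbb Z)$ be independent $d$-tuples of indeterminates, and put $F=F_0(t_s:s\in\mathbb Z)$. Let $R$ be the local ring of $F[x]$ at the origin, with maximal ideal $\mathfrak m$. It is countable and Noetherian.

Define ring endomorphisms $\varphi_a$ of $R$, fixing $F_0$, by

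$$\varphi_a(t_s)=t_{s+1},\qquad\varphi_a(x)=f_a(x,t_0).$$

Then $\varphi_{a_0}\cdots\varphi_{a_{k-1}}(x)$ is the $k$-step composition (1.1) with parameters $t_0,\dots,t_{k-1}$. Since $\Theta$ has nonempty interior, the minimum of its order of vanishing over all paths is $c_k$.

Let $\mathcal V$ be the set of functions $v:R\to[0,\infty]$ satisfying

$$v(gh)=v(g)+v(h),\qquad v(g+h)\ge\min\{v(g),v(h)\},$$

$$v(0)=\infty,\qquad v(1)=0,\qquad\min_i v(x^{(i)})=1.$$

With pointwise convergence, $\mathcal V$ is compact and metrizable. It contains $\operatorname{ord}$, and each $v\in\mathcal V$ vanishes on the units of $R$ and satisfies $v\ge\operatorname{ord}$. For an endomorphism $\psi$ write $v(\psi\mathfrak m)=\min_i v(\psi x^{(i)})$.

Let $\Omega$ be the set of sequences $\omega=(v_k,a_k)_{k\ge0}$ such that $\{a_k\}$ is a path, $v_k\in\mathcal V$, and

$$v_{k+1}=\frac{v_k\circ\varphi_{a_k}}{v_k(\varphi_{a_k}\mathfrak m)}\qquad\text{whenever }v_k(\varphi_{a_k}\mathfrak m)<\infty .$$

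These conditions are closed. Thus $\Omega$ is compact and metrizable, and the shift $S$ maps it into itself. The function

$$G(\omega)=\log v_0(\varphi_{a_0}\mathfrak m)$$

is continuous with values in $[0,\infty]$. Put $\Phi_k=\varphi_{a_0}\cdots\varphi_{a_{k-1}}$. If the terms on the left are finite, then

$$\sum_{s<k}G(S^s\omega)=\log v_0(\Phi_k\mathfrak m)\ge\log c_k.\tag{1.3}$$

It follows that $\int G\,d\mu\ge\log\lambda$ for every $S$-invariant probability measure $\mu$. We call $\mu$ *optimal* if equality holds.

LEMMA 1.1. *Assume that $\omega_i\in\Omega$, $N_i\to\infty$, and*

$$\limsup_i N_i^{-1}\sum_{s<N_i}G(S^s\omega_i)\le\log\lambda .$$

*Then every weak limit point of the uniform distributions on $\omega_i,S\omega_i,\dots,S^{N_i-1}\omega_i$ is optimal. In particular, optimal measures exist.*

*Proof.* A weak limit point $\mu$ is invariant, and $\int\min(G,M)\,d\mu\le\log\lambda$ for each $M$. Let $M\to\infty$. For the last assertion, take $v_0=\operatorname{ord}$ and a path which attains $c_{N_i}$. ∎

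For $v\in\mathcal V$, the set $\mathfrak p=\{g:v(g)=\infty\}$ is a prime ideal, called the *kernel* of $v$. The function $v$ induces a valuation on the fraction field $L$ of $R/\mathfrak p$. Let $B$ be the integral closure in $L$ of the image of $F[x]$. It is a finitely generated $F$-algebra, and $v\ge0$ on $B$. The *center*

$$\mathfrak q=\{b\in B:v(b)>0\}$$

is one of the finitely many maximal ideals of $B$ over the origin. There are only countably many pairs $(\mathfrak p,\mathfrak q)$, and each of them determines a Borel subset of $\mathcal V$.

Let $r$ be the *smallest* integer such that some optimal measure gives positive mass to the event that the kernel $\mathfrak p$ of $v_0$ satisfies $\dim R/\mathfrak p=r$. Clearly $r\ge1$.

Almost every ergodic component of an optimal measure is optimal. We may therefore fix an ergodic optimal measure $\mu$, a vertex $a$, and a pair $(\mathfrak p,\mathfrak q)$ with $\dim R/\mathfrak p=r$, such that

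$$E=\{\omega: a_0=a,\ v_0\text{ has kernel }\mathfrak p\text{ and center }\mathfrak q\}$$

has positive measure. From now on $L$ and $B$ refer to this pair, and $\mathcal O=B_{\mathfrak q}$.

For a word $w$ of length $|w|$, let $E_w$ be the set of points of $E$ whose path before the first return to $E$ is $w$. Kac's formula gives $\sum_w|w|\mu(E_w)=1$. Fix a point $\omega=(v_k,a_k)\in E$ at which Birkhoff's theorem holds for $G$ and for the indicators of $E$ and of all $E_w$. Let $0=\tau_0<\tau_1<\cdots$ be its visiting times to $E$, and let $w_i=(a_k)_{\tau_i\le k<\tau_{i+1}}$. Then

(B$_1$) $v_0(\Phi_k\mathfrak m)^{1/k}\to\lambda$;

(B$_2$) For each $\varepsilon>0$ there is a finite set $\mathcal W$ of words such that, for all large $i$, those of $w_0,\dots,w_{i-1}$ which are not in $\mathcal W$ have total length at most $\varepsilon\tau_i$.

DEFINITION 1.4. An endomorphism $\psi$ of $R$ is *compatible* if $\psi(F)=F$, $\psi^{-1}(\mathfrak p)=\mathfrak p$, and the induced endomorphism of $L$ maps $\mathcal O$ into $\mathcal O$ and $\mathfrak q\mathcal O$ into $\mathfrak q\mathcal O$.

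Products of compatible endomorphisms are compatible. The product $\psi_i$ of the $\varphi_a$ along $w_i$ is compatible, for the following reason. The valuation $v_{\tau_{i+1}}$ is proportional to $v_{\tau_i}\circ\psi_i$, so $\psi_i^{-1}(\mathfrak p)=\mathfrak p$. Since $\mathcal O$ is integrally closed, $\psi_i(B)\subset\mathcal O$. Since both valuations have center $\mathfrak q$, an element of $B$ is sent to a unit exactly when it is not in $\mathfrak q$. Consequently $\Phi_{\tau_i}=\psi_0\cdots\psi_{i-1}$ is compatible too.

We will use the following known result [7, 12]; see also [3].

IZUMI'S THEOREM. *Let $(A,\mathfrak n)$ be an excellent normal local domain, and let $\nu$ be a divisorial valuation centered at $\mathfrak n$. Then there is a constant $C$ such that $\nu(g)\le C\operatorname{ord}_{\mathfrak n}(g)$ for all nonzero $g\in A$.*

Here $\operatorname{ord}_{\mathfrak n}(g)=\max\{s:g\in\mathfrak n^s\}$. "Divisorial" means that $\nu$ is discrete and that its residue field has transcendence degree $\dim A-1$ over $A/\mathfrak n$.

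Let $u$ be the valuation of $L$ given by a component of the exceptional divisor of the normalized blow-up of $\mathfrak q$. Scale it so that its pullback to $R$, also denoted by $u$, belongs to $\mathcal V$. Since $\mathfrak q$ is finitely generated, $v_0\ge c\operatorname{ord}_{\mathfrak q}$ on $\mathcal O$ with $c>0$. Izumi's theorem therefore gives $u\le Cv_0$ on $\mathcal O$. By (B$_1$) and (1.3),

$$u(\Phi_k\mathfrak m)^{1/k}\to\lambda.\tag{1.4}$$

Put $u_k=u\circ\Phi_k/u(\Phi_k\mathfrak m)$. Then $\omega'=(u_k,a_k)$ belongs to $\Omega$, and each $u_{\tau_i}$ has kernel $\mathfrak p$.

LEMMA 1.2. *For every $g\in R\setminus\mathfrak p$,*

$$\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \frac1N\,\#\{i:\tau_i<N,\ u_{\tau_i}(g)\ge M\}=0.$$

*Proof.* Let $K_M\subset\Omega$ consist of the sequences whose initial valuation is infinite on $\mathfrak p$ and at least $M$ at $g$. These sets are closed and decreasing.

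If the assertion fails, then there are $\eta>0$ and $N_M\to\infty$ such that at least $\eta N_M$ of the points $S^s\omega'$ $(s<N_M)$ lie in $K_M$. By (1.4) and Lemma 1.1, a weak limit point $\mu'$ of the corresponding uniform distributions is optimal. It satisfies $\mu'(K_M)\ge\eta$ for all $M$, so $\mu'(\bigcap_M K_M)\ge\eta$.

On this intersection the initial valuation has a kernel strictly larger than $\mathfrak p$. The corresponding quotient of $R$ has dimension less than $r$, which contradicts the choice of $r$. ∎

### 1.3. *Estimates for the Jacobians*

By Noether normalization there are linear forms $y_1,\dots,y_r$ in $x$, with rational coefficients, such that $B$ is finite over the polynomial ring $F[y]$. The derivations $\partial_i=\partial/\partial y_i$ extend uniquely to $L$. For a compatible $\psi$ define

$$J(\psi)=\det\big(\partial_i(\psi y_l)\big)_{i,l=1}^r\in L.$$

The elements $\psi y_l$ are algebraically independent over $F$, and the characteristic is zero, so $J(\psi)\ne0$. For $g\in L$ we have the chain rule

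$$\partial_i(\psi g)=\sum_l\partial_i(\psi y_l)\,\psi(\partial_lg).\tag{1.5}$$

Indeed, both sides are derivations along $\psi$ which vanish on $F$ and agree at $y_1,\dots,y_r$. Consequently

$$J(\Phi\psi)=J(\Phi)\,\Phi(J(\psi))\tag{1.6}$$

for compatible $\Phi$ and $\psi$.

The valuation ring of $u$ is a localization of a finitely generated $F$-algebra. Hence it is preserved by all $e\partial_i$, for a suitable nonzero $e\in L$. Writing an element of $L$ as a unit times a power of a uniformizer, we obtain a constant $T\ge0$ such that

$$u(\partial_ig)\ge u(g)-T\qquad(g\in L).\tag{1.7}$$

In particular $u(\partial_i(\psi y_l))\ge-T$. Therefore the number

$$j(\psi)=u(J(\psi))+rT+1$$

is at least $1$. The differentiation argument in the next lemma goes back to Tougeron [13].

LEMMA 1.3. *If $\psi$ is compatible and $0\ne P\in F[y]$, then $u(\psi P)\le j(\psi)\deg P$.*

*Proof.* Solve (1.5) for $\psi(\partial_lP)$ by Cramer's rule. The cofactors have value at least $-(r-1)T$, so (1.7) gives

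$$u(\psi(\partial_lP))\ge u(\psi P)-T-(r-1)T-u(J(\psi))\ge u(\psi P)-j(\psi).$$

Some derivative of $P$ of order $\deg P$ is a nonzero constant, and its image has value $0$. Applying the inequality $\deg P$ times gives the result. ∎

LEMMA 1.4. *There is a constant $\Lambda>1$ with the following property. If a compatible $\psi$ is a product of $l\ge1$ of the $\varphi_a$, then there is a nonzero $P_\psi\in F[y]$ such that, for all compatible $\Phi$,*

$$j(\Phi\psi)\le j(\Phi)+u(\Phi P_\psi)\le\Lambda^l\,j(\Phi).\tag{1.8}$$

*Proof.* Choose a finite set of generators of the algebra $B$ which includes the coordinates $x^{(i)}$. There is a nonzero $\Delta\in F[y]$ such that every $\Delta\partial_i$ sends these generators into the image of $F[x]$. In particular, $\Delta\partial_i$ preserves $B$ and $\mathcal O$.

The functions $\psi y_1,\dots,\psi y_r$ have numerators and a common denominator $Q$ of degree at most $D^l$. Hence

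$$J(\psi)=H/(\Delta^rQ^{2r}),$$

where $H\neq0$ is the image of a polynomial of degree at most $CD^l$.

Let $P_\psi$ be the norm of $H$ from $L$ to $F(y)$. Since $H$ and its conjugates are integral over $F[y]$, we have $P_\psi\in F[y]$ and $P_\psi/H\in B$. Thus $P_\psi/J(\psi)\in\mathcal O$, and the first inequality follows from (1.6).

Extend the valuation $-\deg$ from $F(y)$ to an algebraic closure. The finitely many conjugates of the $x^{(i)}$ have bounded degree, so each conjugate of $H$ has degree at most $C'D^l$. Therefore $1+\deg P_\psi\le\Lambda^l$ with a suitable $\Lambda$. Lemma 1.3 now gives the second inequality. ∎

THEOREM 1.2. *There are compatible endomorphisms $\Psi_i$ which fix $F$ pointwise, and integers $N_i\to\infty$, with the following properties. The map $\Psi_i(x)$ is a composition of the $f_a$ along a closed path of length $N_i$, with parameters taken from the $t_s$, and*

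$$\limsup_{i\to\infty}j(\Psi_i)^{1/N_i}\le\lambda.$$

*Proof.* We first show that

$$\limsup_{i\to\infty}j(\Phi_{\tau_i})^{1/\tau_i}\le\lambda.\tag{1.9}$$

Let $\varepsilon>0$, and take $\mathcal W$ from (B$_2$). Call an index $s$ *good* if $w_s\in\mathcal W$ and $u_{\tau_s}(P_{\psi_s})<M$. The words of $\mathcal W$ have bounded length. They give finitely many polynomials $P_\psi$, none of which lies in $\mathfrak p$. By Lemma 1.2 we can therefore choose $M$ so that, for all large $i$, the words $w_s$ with $s<i$ and $s$ not good have total length at most $2\varepsilon\tau_i$.

For a good index, the first inequality in (1.8) gives

$$j(\Phi_{\tau_{s+1}})\le j(\Phi_{\tau_s})+M\,u(\Phi_{\tau_s}\mathfrak m).$$

For any other index, the second inequality gives $j(\Phi_{\tau_{s+1}})\le\Lambda^{|w_s|}j(\Phi_{\tau_s})$. Since $u(\Phi_k\mathfrak m)$ is nondecreasing in $k$, for large $i$ we obtain

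$$j(\Phi_{\tau_i})\le\big(rT+1+iM\,u(\Phi_{\tau_i}\mathfrak m)\big)\Lambda^{2\varepsilon\tau_i}.$$

Now (1.9) follows from (1.4), because $\varepsilon$ is arbitrary.

It remains to undo the shift of the parameters. Choose $I=\{-\ell,\dots,\ell\}$ so large that $\mathfrak p$ and $\mathfrak q$ have generators which can be written using only the $t_s$ with $s\in I$. A permutation $\beta$ of $\mathbb Z$ acts on $R$ by $t_s\mapsto t_{\beta(s)}$, fixing $x$ and $F_0$. If $\beta$ fixes $I$ pointwise, then it is compatible and $J(\beta)=1$.

Fix a visiting time $\tau_*>2\ell$, and let $\tau=\tau_i>2\ell$. Let $\beta$ interchange $s+\tau_*$ and $s-\tau$ for each $s\in I$, and fix all other integers. Then $\beta$ fixes $I$ pointwise. The endomorphism $\Phi_\tau\beta\Phi_{\tau_*}$ acts on $F$ by the permutation $s\mapsto\beta(s+\tau_*)+\tau$, which also fixes $I$ pointwise. Let $\beta'$ be the inverse of this permutation, and put

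$$\Psi_i=\Phi_\tau\,\beta\,\Phi_{\tau_*}\beta',\qquad N_i=\tau+\tau_*.$$

Then $\Psi_i$ is compatible and fixes $F$ pointwise. The map $\Psi_i(x)$ is the composition along the path $a_0,\dots,a_{\tau-1},a_0,\dots,a_{\tau_*-1}$, with parameters among the $t_s$. This path is closed, since $a_\tau=a_{\tau_*}=a_0$. Finally, (1.6) and (1.8) give $j(\Psi_i)\le\Lambda^{\tau_*}j(\Phi_\tau)$, and the assertion follows from (1.9). ∎

## 2

### 2.1. *The General Order Theorem*

A Taylor coefficient may be nonzero but extremely small, so a further argument is needed to bound the actual errors from below. We combine a lower bound for the Jacobian with the exponential integrability of plurisubharmonic functions. This combination is familiar in complex dynamics (see, for example, [4]).

We use the following estimate [6, Section 4.4]. There is a constant $C_r$ such that every plurisubharmonic function $\chi<1$ on the unit ball of $\mathbb C^r$ with $\chi(0)=0$ satisfies $\int_{|y|<1/2}e^{-\chi}\le C_r$.

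LEMMA 2.1. *Let $0<\rho_0<1$, and let $\rho>0$ satisfy $5\rho<\rho_0$, $\rho\le\rho_0^2$, and $C_r(4\rho)^{2r}\le1$. Let $H\not\equiv-\infty$ be negative and plurisubharmonic on $|y|<\rho_0$, and put $\alpha=-\max_{|y|\le\rho}H$. If a probability measure $\sigma$ on $|y|<\rho$ has density at most $\rho^{-A}$, where $A>0$, then*

$$-\int H\,d\sigma\le(1+4A)\alpha.$$

*Proof.* Put $s=\log(\rho_0/\rho)$. The maximum of $H$ on a ball about $0$ is a convex function of the logarithm of the radius. Hence $H\le-\alpha(1-s^{-1}\log5)$ on $|y|\le5\rho$.

The function $\chi=s(H+\alpha)/(2\alpha)$ is therefore less than $1$ on this ball, and it vanishes at some $y_0$ with $|y_0|\le\rho$. The quoted estimate, applied on the ball of radius $4\rho$ about $y_0$, gives $\int_{|y|<\rho}e^{-\chi}\le1$. By Jensen's inequality,

$$-\int\chi\,d\sigma\le\log\int e^{-\chi}d\sigma\le A\log(1/\rho)\le2As,$$

which is the assertion. ∎

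Assume again that $\lambda<\infty$, and keep the notation of Section 1. By (A$_2$) we can choose points $\theta^{(s)}\in\Theta$ $(s\in\mathbb Z)$ whose coordinates are algebraically independent over $F_0$. We fix them and regard $F$ as a subfield of $\mathbb K$ by setting $t_s=\theta^{(s)}$. Each map $\Psi_i(x)$ then becomes the composition over one period of a periodic selection.

LEMMA 2.2. *There is a constant $C$ such that, for all large $i$, the iterates of $f=\Psi_i(x)$ satisfy*

$$\limsup_{k\to\infty}\big(-\log\|f^k(x)\|\big)^{1/k}\le C\,j(\Psi_i)$$

*for almost every $x\in U\cap\mathbb K^n$.*

*Proof.* We first describe the objects which do not depend on $i$. Let $Z$ be the complex affine variety with coordinate ring $B\otimes_F\mathbb C$. It is normal and of pure dimension $r$, though possibly disconnected. It carries maps $x:Z\to\mathbb C^n$ and $y:Z\to\mathbb C^r$, and $y$ is finite. Let $\Sigma\subset Z$ be the finite set of points over $\mathfrak q$. Both $x$ and $y$ vanish on $\Sigma$.

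For small $\rho_0$, let $W$ be the union of the components of $\{|y|<\rho_0\}\subset Z$ which meet $\Sigma$. Then $y$ makes $W$ a branched covering of the ball, and its fiber over $0$ is $\Sigma$. The number $\delta$ of sheets does not depend on $\rho_0$. Each coordinate of $x$ satisfies a monic equation of degree $\delta$ whose other coefficients vanish at $y=0$. Therefore

$$\|x\|^\delta\le C|y|\qquad\text{near }\Sigma.\tag{2.1}$$

For $0\neq h\in\mathcal O$, let $\mathcal Nh$ be the product of the values of $h$ over the $\delta$ sheets. It is holomorphic near $y=0$. We claim that

$$\operatorname{ord}(\mathcal Nh)\le C\,u(h),\tag{2.2}$$

with $C$ independent of $h$.

To see this, let $z\in\Sigma$. The completed local ring of $Z$ at $z$ is a normal domain, finite over $\mathbb C[[y]]$. The valuation $\operatorname{ord}$ of $\mathbb C[[y]]$ has finitely many extensions to its fraction field, all divisorial and centered at the maximal ideal. By Izumi's theorem, each conjugate of $h$ over $\mathbb C[[y]]$ has order at most $C\operatorname{ord}_z(h)$. The homomorphism $\mathcal O\to\mathcal O_{Z,z}$ is local and flat, and $\mathfrak q$ generates the maximal ideal of $\mathcal O_{Z,z}$ because $B/\mathfrak q$ is separable over $F$. Hence $\operatorname{ord}_z(h)=\operatorname{ord}_{\mathfrak q}(h)\le Cu(h)$. Summing over the conjugates and over $z$ proves (2.2).

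Now fix $i$ so large that $c_{N_i}>\delta$, and write $\Psi=\Psi_i$. Since $\Psi$ fixes $F$ pointwise, it defines a rational self-map $\tilde f$ of $Z$. This map is regular near $\Sigma$, and

$$\tilde f(\Sigma)\subset\Sigma,\qquad x\circ\tilde f=f\circ x .$$

The Jacobian of $y\circ\tilde f$ with respect to $y$ is $J=J(\Psi)$. Put $h=\Delta^rJ\in\mathcal O$ and $\kappa=\operatorname{ord}(\mathcal Nh)$. By (2.2),

$$\kappa\le Cj(\Psi),\tag{2.3}$$

with $C$ independent of $i$. The radii and the constant $c$ chosen below may depend on $i$.

Take $\rho_0<1$ so small that $\tilde f$ and $h$ are regular near $\overline W$ and $x(\overline W)\subset U$. Let $W_\rho=W\cap\{|y|<\rho\}$. By (2.1) and $\operatorname{ord}f>\delta$, we have $\tilde f(W_\rho)\subset W_\rho$ for all small $\rho$. The set

$$Y_\rho=\{y:|y|<\rho,\ |\mathcal Nh(y)|\ge\rho^{\kappa+1}\}$$

fills a proportion of its ball which tends to $1$ as $\rho\to0$. Since $h$ and $\Delta$ are bounded on $W$, we have $|J|\ge c\rho^{\kappa+1}$ almost everywhere on the part of $W$ over $Y_\rho$, with $c>0$ independent of $\rho$.

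Let $\tilde\sigma$ be the lift of Lebesgue measure to this part of $W$, normalized to have mass $1$. Let $\sigma$ be its image under $y\circ\tilde f$. Almost all fibers of this rational map have at most a fixed finite number of points, since its Jacobian vanishes identically on no component of $Z$. By the change of variables formula, $\sigma$ has density $O(\rho^{-2r-2\kappa-2})$. Fix $\rho$ so small that Lemma 2.1 applies and this density is at most $\rho^{-A}$, where

$$A=2r+2\kappa+3 .$$

Define $g_k=\log\|f^k\circ x\|$ on $W$. Let $H_k(y)$ be the sum of $g_k$ over the fiber of $y$, counted with multiplicities. The function $H_k$ is continuous with values in $[-\infty,0)$. It is plurisubharmonic or identically $-\infty$ off the branch locus, and hence on the whole ball. Put $\alpha_k=-\max_{|y|\le\rho}H_k$. Then $\alpha_0<\infty$.

On $W_\rho$ we have $g_{k+1}=g_k\circ\tilde f$. Since $g_k<0$, we also have $g_k\ge H_k\circ y$. Averaging $H_{k+1}$ over $Y_\rho$ and using Lemma 2.1, we obtain inductively

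$$-\alpha_{k+1}\ge\delta\int g_k\circ\tilde f\,d\tilde\sigma\ge\delta\int H_k\,d\sigma\ge-\delta(1+4A)\alpha_k.$$

Thus $\alpha_k\le\alpha_0M^k$, where $M=\delta(1+4A)$. By (2.3), $M\le Cj(\Psi)$ with $C$ independent of $i$.

The functions $M^{-k}\log\|f^k\|$ are negative and plurisubharmonic on $U$, and their maxima on the compact set $x(\overline W)$ are at least $-\alpha_0$. They are therefore bounded in $L^1_{\mathrm{loc}}(U)$. It follows that

$$\sum_{k\ge1}k^{-2}M^{-k}\log\|f^k\|$$

is plurisubharmonic and not identically $-\infty$. Such a function is finite almost everywhere in $U$, and also almost everywhere in $U\cap\mathbb R^n$. At each point where it is finite, $-\log\|f^k(x)\|\le C(x)k^2M^k$. This proves the lemma. ∎

We can now prove the main result.

THEOREM 2.1. *Assume* (A$_1$)–(A$_3$). *Every iteration sequence starting in $U$ has order at least $\lambda$. If $\lambda<\infty$, then for each $\varepsilon>0$ there is a periodic selection such that, for almost every $x_0\in U\cap\mathbb K^n$,*

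$$\lambda\le\liminf_{k\to\infty}(-\log\|x_k\|)^{1/k}\le\limsup_{k\to\infty}(-\log\|x_k\|)^{1/k}\le\lambda+\varepsilon .$$

*Consequently, whether $\lambda$ is finite or not, and with $x_0$ ranging over $U\cap\mathbb K^n$,*

$$\inf_{\text{all selections}}O\{x_k\}=\inf_{\text{periodic selections}}O\{x_k\}=\lambda.\tag{2.4}$$

*Proof.* The lower bound is Theorem 1.1, and it also proves (2.4) when $\lambda=\infty$.

Let $\lambda<\infty$. By Theorem 1.2, we can choose $i$ so large that Lemma 2.2 applies and $(Cj(\Psi_i))^{1/N_i}\le\lambda+\varepsilon$. For the corresponding periodic selection, the lemma gives the upper bound along the multiples of $N_i$. If $k'$ is the first such multiple after $k$, then $\|x_{k'}\|\le C'\|x_k\|$ with $C'$ independent of $k$. Hence the bound holds along the whole sequence. ∎

COROLLARY 1. *For a single map put $\lambda(f)=\lim_k(\operatorname{ord}f^k)^{1/k}$. Under* (A$_1$)–(A$_3$),

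$$\sup_k c_k^{1/k}=\inf\lambda(f)^{1/N},$$

*where $f$ ranges over the compositions along closed paths, with parameters in $\Theta$, and $N$ is the length of the path.*

*Proof.* Since $\operatorname{ord}f^k\ge c_{kN}$, we always have $\lambda(f)\ge\lambda^N$. Let $f$ be the composition over one period of the selection in Theorem 2.1. Theorem 1.1, applied to $f$ alone, then gives $\lambda(f)\le(\lambda+\varepsilon)^N$. ∎

COROLLARY 2. *Assume* (A$_1$)–(A$_3$), *and assume that each periodic selection reaches the solution in finitely many steps from a subset of $U\cap\mathbb K^n$ of positive measure. Then there is a $k$ such that $x_k=0$ for all selections and all $x_0\in U$.*

*Proof.* Theorem 2.1 excludes $\lambda<\infty$. Hence $c_k=\infty$ for some $k$. ∎

*Remark 1.* Corollary 1 is the counterpart, for orders, of the formula of Berger and Wang [2] and of its version with restricted transitions (see [9]). The idea of passing to an extremal invariant measure and then using recurrence comes from the linear theory [8, 10]. In the present problem the maps act on a space of valuations rather than on a normed space. The minimal choice of $r$ and the Jacobian estimate (1.9) are what allow a recurrent path to be closed.

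*Remark 2.* For one dominant holomorphic map in two variables, Favre and Jonsson [5, Theorems A and B] proved more precise results. Its Taylor order is a quadratic integer, the ratio $c_k/\lambda^k$ is bounded below, and almost all nearby orbits have exactly that order. Example 2.2 below shows that in our setting this ratio can tend to zero.

*Remark 3.* We do not know whether the infimum over periodic selections is always attained. We also do not know whether the theorem holds for arbitrary analytic branches, since the proof of Lemma 1.4 uses the degree bound $D^l$. The theorem does not extend to piecewise polynomial branches.

EXAMPLE 2.1. Identify $\mathbb R^2$ with $\mathbb C$. Let $\gamma/\pi$ be irrational, let $s\ge2$ be an integer, and define the two maps

$$f_\pm(z)=e^{i\gamma}z\,\big(\max\{0,\pm\operatorname{Re}z\}\big)^s,$$

which are of class $C^{s-1}$. As long as $z_k\ne0$, we have $\arg z_k=\arg z_0+k\gamma$. These arguments are dense along every arithmetic progression. Hence every periodic choice of signs reaches $0$ in finitely many steps, from every initial point.

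Now choose at each step the sign of $\operatorname{Re}z_k$. Then

$$-\log|z_{k+1}|=-(s+1)\log|z_k|-s\log|\cos(\arg z_0+k\gamma)|.$$

The series $\sum_k(s+1)^{-k}\log|\cos(\arg z_0+k\gamma)|$ converges for almost every $\arg z_0$, since $\log|\cos|$ is integrable. Thus for almost every $z_0$ with $|z_0|<1$ this sequence has the finite order $s+1$, although all periodic choices have infinite order.

### 2.2. *Liapunov Functions of Given Order*

In [1], Liapunov functions are used to obtain sufficient conditions and error bounds. Theorem 2.1 shows that, for the present models, their existence is decided by the periodic selections, except possibly at the critical order.

DEFINITION 2.1. Let $p>1$. Continuous functions $V_1,\dots,V_m$ defined near $0$ form a *Liapunov function of order $p$* if there are $C,\alpha>0$ such that

$$\|x\|\le V_a(x)\le C\|x\|^\alpha,\qquad V_b(f_a(x,\theta))\le V_a(x)^p$$

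for all small $x$, all $\theta\in\Theta$, and all edges $(a,b)$ of $\Gamma$.

THEOREM 2.2. *Assume* (A$_1$)–(A$_3$), *and let $p_0>1$. The following conditions are equivalent:*

(C$_1$) *Each periodic selection has order at least $p_0$ on a subset of $U\cap\mathbb K^n$ of positive measure;*

(C$_2$) *For every $1<p<p_0$ the model has a Liapunov function of order $p$;*

(C$_3$) *Every iteration sequence starting in $U$ has order at least $p_0$.*

*Proof.* Condition (C$_1$) and Theorem 2.1 give $\lambda\ge p_0$. For $1<p<p_0$ choose $N$ with $c_N>p^N$, and put

$$V_a(x)=\max\{\|x_k\|^{1/p^k}:0\le k<N\},$$

where the maximum is also taken over all iteration sequences with $x_0=x$ and $a_0=a$. This function is continuous because $\Theta$ is compact, and $\|x\|\le V_a(x)\le C\|x\|^{1/p^N}$ for small $x$.

Let $(a,b)$ be an edge. Then $V_b(f_a(x,\theta))^{1/p}$ is at most the same maximum taken over $1\le k\le N$. By (1.2), the terms with $k=N$ do not exceed $\|x\|$ when $x$ is small. Hence (C$_2$) holds.

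A Liapunov function of order $p$ gives $\|x_k\|\le(C\|x_0\|^\alpha)^{p^k}$ for small $x_0$, so that

$$c_k\ge\alpha p^k.\tag{2.5}$$

Thus (C$_2$) implies $\lambda\ge p_0$, and (C$_3$) follows from Theorem 1.1. Finally, (C$_3$) clearly implies (C$_1$). ∎

In particular, $\lambda$ is the supremum of the orders of the Liapunov functions. This supremum need not be attained.

EXAMPLE 2.2. In three variables, with all transitions allowed, take

$$f_1(x,y,z)=xy\,(x,\ y-x,\ z+x),\qquad f_2(x,y,z)=z\,(x,\ z-x,\ 0).$$

For $x\ne0$ put $(\xi,\zeta)=(y/x,z/x)$. The map $f_1$ sends the point to the origin if $\xi=0$, and otherwise changes the ratios to $(\xi-1,\zeta+1)$. The map $f_2$ sends it to the origin if $\zeta=0$, and otherwise changes them to $(\zeta-1,0)$.

Consider a composition of length $k$ which contains $f_2$ exactly $g$ times. Let $m_i$ be the number of consecutive steps $f_1$ after the $i$th occurrence of $f_2$. Following the ratios from a generic initial point shows that the composition is nonzero exactly when $m_1>m_2>\cdots>m_g\ge0$. In that case it is homogeneous of degree $2^g3^{k-g}$. Therefore

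$$c_k=3^k(2/3)^{g(k)},\qquad g(k)=\max\{g:g(g+1)/2\le k\}.$$

Hence $\lambda=3$, while (2.5) excludes a Liapunov function of order $3$. In this example every periodic selection containing $f_2$ terminates, and the constant selection $f_1$ has Taylor order $3$.

### 2.3. *The Order of $l$-Step Methods*

Consider finally the process

$$x_{k+1}=f_{a_k}(x_{k-l+1},\dots,x_k,\theta_k).\tag{2.6}$$

As in [1], it can be rewritten as a single-step process for the vector of the last $l$ iterates.

THEOREM 2.3. *If the single-step form of* (2.6) *satisfies* (A$_1$)–(A$_3$), *then* (2.4) *holds for the sequences* (2.6) *with sufficiently small initial approximations, where $\lambda$ is the Taylor order of the single-step form.*

*Proof.* In the maximum norm, the negative logarithm of the norm of the state is the minimum of $l$ consecutive numbers $-\log\|x_k\|$. Taking this minimum does not change the lower limit in Definition 1.2. The assertion now follows from Theorem 2.1. ∎

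*Remark 1.* Near a simple zero of a polynomial $g$, the Newton step and the secant step are regular rational maps. For the secant step the denominator is the divided difference $g[x_{k-1},x_k]$. The theorem covers arbitrary mixtures of these steps. It also allows each step to be perturbed by a polynomial in the errors, of bounded degree and without constant or linear terms, whose coefficients are chosen freely from a box.

*Remark 2.* The graph $\Gamma$ can express rules which involve a bounded part of the history. For example, let $g$ be monic of degree $n$ with simple zeros, and consider the Weierstrass corrections

$$x^{(i)}\longmapsto x^{(i)}-g(x^{(i)})\Big/\prod_{j\ne i}(x^{(i)}-x^{(j)}).$$

Apply them one at a time, in any order in which each component is updated at least once in every $s\ge n$ consecutive steps. The admissible lists of the last $s$ indices serve as the vertices of $\Gamma$. An updated component has an error of second order, so $c_s\ge2$. By Theorem 2.1, the order guaranteed by this method is the infimum of the orders of its periodic schedules.
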